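# Measuring correlation between network structure and node covariates below the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is observed together with node-level covariates, a basic summary of their relation is the canonical correlation between the covariates and the network's latent positions. Existing guarantees for estimating it require the network's signal-to-noise ratio $\theta$ to diverge. We determine how far this requirement can be relaxed. With $n$ vertices and a fixed number $d$ of latent dimensions, consistent estimation is possible if and only if $\theta\gg n^{-1/(4d)}$. With no bound on $d$, the threshold is $1/\log^2 n$. Both statements follow from one formula for the signal needed at a given rank and accuracy. The lower bound comes from an explicit pair of models, weighted or binary, in which perfect correlation cannot be told from vanishing correlation. The upper bound is attained by a regularized canonical correlation analysis that uses neither $d$ nor $\theta$.

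## 1 Introduction

Friendship networks come with user profiles, protein interaction networks with functional annotations, and trade networks with economic indicators. Once a test has shown that such covariates are related to the network, the next question is how strong the relation is. Under the random dot product graph (RDPG; Athreya et al., 2018), edges are driven by latent positions $X_i$. A natural measure of strength is then the canonical correlation $\rho$ between $X_i$ and the covariates $Z_i$.

Suppose, for instance, that we record one covariate for each user of a social network. If $\rho=1$, that covariate is itself one of the latent directions that produce friendships. If $\rho=0.01$, it is a faint proxy for something else. With many users, both cases can give a vanishing p-value.

Fuchs-Kreiß and Levin (2025) showed that $\rho$ is estimated consistently by canonical correlation analysis (CCA) between the covariates and either estimated latent positions or the regularized adjacency matrix $A$. The second method requires no choice of latent dimension. Its guarantee assumes that $\|A-XX^\top\|=O_P(\eta_n)$ with $\eta_n=o(n)$, while the signal eigenvalues are of order $n$.

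Write $\theta$ for the ratio of the smallest signal eigenvalue to the spectral scale of the noise, so that their assumption reads $\theta\to\infty$. One might expect that it can be relaxed to $\theta>1$ and no further, since below that level the leading eigenvectors of $A$ lose track of the latent positions. The true limit is much lower, and it depends on the latent dimension.

**Contribution.** We prove matching lower and upper bounds on the signal needed to estimate $\rho^2$. Their main consequences are as follows.

| Latent rank | Consistency holds if and only if | Optimal error above the threshold, for $\theta\ll1$ |
|---|---|---|
| $d$ fixed | $\theta\gg n^{-1/(4d)}$ | $n^{-1/2}\theta^{-2d}$ |
| $d\le\log n$ | $\theta\gg d^{-2}n^{-1/(4d)}$ | determined by Equation (4) |
| $d\ge\log n$ | $\theta\gg 1/\log^{2}n$ | $n^{-\Theta(\sqrt\theta)}$ |

For a fixed latent distribution and Gaussian edge noise, the condition $\eta_n=o(n)$ can therefore be weakened to $\eta_n=o(n^{1+1/(4d)})$, and in general no estimator does better. Our upper bound uses only two moments of the edges and places no restriction on the condition number of the latent positions.

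### 1.1 Prior Work

Tests of association between networks and node covariates were developed by Fosdick and Hoff (2015), Lee et al. (2019) and Fuchs-Kreiß and Levin (2025). Taing and Levin (2026) study the effect of a misspecified embedding dimension. To our knowledge, these works give neither a lower bound for estimating $\rho$ nor a guarantee when $\theta<1$.

The transition at $\theta=1$ is well understood for spiked matrices (Benaych-Georges and Nadakuditi, 2011; Perry et al., 2018). Side information can move the thresholds for detection and recovery (Deshpande et al., 2018; Lu and Sen, 2020; Du et al., 2026). The recent preprint arXiv:2612.46457 estimates a population covariance of vertex-level parameters at the recovery boundary of an attributed network model. Our problem differs in that the rank and the whole latent spectrum are unknown, and this is what determines the threshold.

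The closest ideas are those of Kong and Valiant (2018), who estimate the explained variance in a linear regression from too few samples to fit it. They combine path statistics with polynomial approximation, and we borrow this strategy. Their model has observed regressors and no network. Their estimator takes bounds on the spectrum as input, and their error bound at degree $k$ carries a factor $k^{O(k)}$. Finding the dependence on the rank requires a factor $C^k$, together with a lower bound of the same precision.

Several other ingredients are borrowed. Chebyshev extrapolation underlies optimal support size estimation (Wu and Yang, 2019). One-sided bounds from moments are classical in the unseen species problem (Efron and Thisted, 1976; Mao and Lindsay, 2007). Self-avoiding paths were used for community detection by Massoulié (2014) and Hopkins and Steurer (2017). We pass from Gaussian to binary edges by a "less noisy" comparison of channels, as used by Polyanskiy and Wu (2020).

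### 1.2 Roadmap and Notation

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives the examples behind them, and Section 5 discusses what remains open. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The falling factorial is $(n)_j$. Total variation distance and Kullback–Leibler divergence are $\mathrm{TV}$ and $\mathrm{KL}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $a\ll b$ means $a=o(b)$. Throughout, $K=\lceil\log n\rceil$ and $n$ exceeds a large absolute constant.

## 2 Setup and Methodology

Let $(X_i,Z_i)$, $i=1,\dots,n$, be i.i.d., with $Z_i\in\mathbb R^p$ and $X_i$ in a Euclidean space. Given these pairs, the entries $A_{ij}=A_{ji}$, $i<j$, are independent. The law of $A_{ij}$ depends only on $(X_i,X_j)$ and has mean $X_i^\top X_j$. We observe $Z$ and the off-diagonal entries of $A$. Our target is
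$$\rho^2=\big\|\Sigma_Z^{-1/2}\Sigma_{X,Z}^\top\Sigma_X^{\dagger}\Sigma_{X,Z}\Sigma_Z^{-1/2}\big\|,$$
where the $\Sigma$'s are population covariances and $\dagger$ denotes the pseudoinverse. The sample coefficient studied by Fuchs-Kreiß and Levin converges to $\rho$ under any fixed distribution. As in their CCA theory, we regard $p$ as fixed, except in Remark 3.5.

The estimator uses a noise bound $\sigma$, a kurtosis bound $\kappa$ (both defined in Section 3) and an error probability $\alpha$.

### 2.1 Path Moments

We first center the data exactly by pairing vertices. For distinct $i,j\le n'=\lfloor n/2\rfloor$, put
$$\tilde Z_i=Z_{2i}-Z_{2i-1},\qquad \tilde A_{ij}=\frac{A_{2i,2j}-A_{2i-1,2j}-A_{2i,2j-1}+A_{2i-1,2j-1}}{4\sigma}.$$
This is a network of the same type, with centered latent positions $\tilde X_i=(X_{2i}-X_{2i-1})/(2\sqrt\sigma)$. Their covariance is $\tilde\Sigma=\Sigma_X/(2\sigma)$, and $\rho$ is unchanged.

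Averaging over self-avoiding paths of length $\ell\ge0$ gives the symmetric $p\times p$ matrix
$$\hat S_\ell=\frac1{(n')_{\ell+1}}\sum_{i_0,\dots,i_\ell\text{ distinct}}\tilde Z_{i_0}\tilde A_{i_0i_1}\cdots\tilde A_{i_{\ell-1}i_\ell}\tilde Z_{i_\ell}^\top .$$
For a polynomial $f(x)=\sum_\ell f_\ell x^\ell$ of degree less than $n'$, let $\hat S(f)=\sum_\ell f_\ell\hat S_\ell$.

Let $\mathcal H\subset L^2$ be the span of the coordinates of $(\tilde X_1,\tilde Z_1)$, and define $\Gamma U=\tilde X_1^\top\mathbb E[\tilde X_1U]$ for $U\in\mathcal H$. The operator $\Gamma$ is positive semidefinite. Its nonzero eigenvalues are those of $\tilde\Sigma$, and its range is the span of the coordinates of $\tilde X_1$. For $U=u^\top\tilde Z_1$ and $V=v^\top\tilde Z_1$,
$$\mathbb E\,u^\top\hat S(f)v=\langle U,f(\Gamma)V\rangle. \tag{1}$$
Now $\rho^2$ is the largest squared norm of the projection of a unit-variance $u^\top\tilde Z_1$ onto the range of $\Gamma$. We must therefore find the mass that a spectral measure places away from zero, using noisy estimates of its moments.

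### 2.2 Regularized CCA from Path Moments

Raw moments are dominated by the largest eigenvalues, so we pass the spectrum through a bounded filter:
$$m=\lfloor n/(8K)\rfloor,\qquad h=\sqrt n/m,\qquad y(x)=1-(1-hx)^m,\qquad \hat M_j=\hat S(y^j).$$
Let $B\ge2$ and $C_0$ be the absolute constants in Equation (13) below, and put
$$\hat H=\big(B^{-a-b}\hat M_{a+b}\big)_{a,b=0}^K,\qquad \gamma=\frac{C_0\,p\sqrt\kappa}{\alpha\sqrt n}. \tag{2}$$
For $w=(w_0,\dots,w_K)$ with each $w_a\in\mathbb R^p$, define
$$1-\hat\rho^2=\inf\Big\{w^\top\hat Hw+3\gamma\sum_{a=0}^Kw_a^\top\hat M_0w_a\;:\;w_0^\top\hat M_0w_0=1\Big\}, \tag{3}$$
with the value clipped to $[0,1]$. This is a ridge-regularized CCA between the covariates and their images under $y(\Gamma),\dots,y(\Gamma)^K$. Only the Gram matrix of those images is estimated.

**Remark 2.1.** The matrices $\hat M_j$ can be approximated by averaging triangular solves over random vertex orderings, and $ne^{O(K^2)}$ orderings suffice (Lemma C.2). If a fixed bound $d$ on the rank is known, one may replace $K$ by $d$. The cost is then $O(n^3)$.

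## 3 Main Results

We make three assumptions.

**Assumption 1.** Almost surely, $\operatorname{Var}(A_{ij}\mid X)\le\sigma^2$ and $\|X_i\|^2\le\sigma$.

A binary network with $\|X_i\|^2\le\sigma^2\le1$ satisfies this assumption. Its expected degrees are at most $n\sigma^2$.

**Assumption 2.** The matrix $\Sigma_Z$ is invertible. Every centered linear combination $\xi$ of the coordinates of $(X_1,Z_1)$ obeys $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$, where $\kappa\ge4$.

**Assumption 3.** The matrix $\Sigma_X$ has rank at most $d$, and its nonzero eigenvalues are at least $\theta\sigma/\sqrt n$.

The smallest centered signal eigenvalue is then about $\theta$ times the noise scale $\sigma\sqrt n$, or larger. Let $\mathcal P(d,\theta)$ be the class of models satisfying all three assumptions. With $k=\min(d,K)$ and $n^{-1/2}\le\epsilon\le1/36$, define
$$\theta_*(\epsilon)=\min\Big\{1,\frac{\log(1/\epsilon)}{k}\Big\}^2(n\epsilon^2)^{-1/(4k)},\qquad \bar\theta=k^{-2}n^{-1/(4k)}. \tag{4}$$

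### 3.1 Lower Bounds

Both results below hold for Gaussian edge noise of variance $\sigma^2$. They also hold for binary edges whenever $\log^4n\le n\sigma^2\le n$.

**Theorem 3.1.** There is an absolute constant $c>0$ such that, for all $d\ge1$, all $\epsilon\in[n^{-1/2},1/36]$ and all $\theta\le c\,\theta_*(\epsilon)$,
$$\inf_{\hat R}\ \sup_{\mathcal P(d,\theta)}\ \mathbb P\big(|\hat R-\rho^2|>\epsilon\big)\ge0.45,$$
where the infimum is over all estimators based on $(A,Z)$.

Below $\bar\theta$, the failure is complete.

**Theorem 3.2.** Let $d=d_n$ be arbitrary and suppose that $\theta\ll\bar\theta$. There are two sequences of models in $\mathcal P(d,\theta)$, one with $\rho=1$ and one with $\rho\to0$, such that the total variation distance between the two laws of $(A,Z)$ tends to zero.

The models are given in Section 4.2, and the proofs in Appendix B.

### 3.2 Results for the Path-Based Estimator

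**Theorem 3.3.** Suppose that Assumptions 1 and 2 hold and that $\gamma\le1/3$. With probability at least $1-\alpha$, the estimator in Equation (3) has both of the following properties.

(a) $\hat\rho\le\rho$.

(b) For every $(d,\theta)$ for which Assumption 3 holds and every $\epsilon\in[n^{-1/2},1/36]$,
$$\min(\theta,1)\ge C_1\theta_*(\epsilon)\quad\Longrightarrow\quad \rho^2-\hat\rho^2\le\epsilon .$$

The constant $C_1$ depends only on $p$, $\kappa$ and $\alpha$.

Part (a) says that $\hat\rho$ is a valid lower confidence bound however weak the network is. Part (b) matches Theorem 3.1, although the estimator is told neither $d$ nor $\theta$.

By the *optimal error* we mean the smallest error for $\rho^2$ that some estimator achieves with probability $0.9$ throughout $\mathcal P(d,\theta)$.

**Corollary 3.4.** Fix $p$ and $\kappa$, and let $d$ and $\theta$ depend on $n$.

1. Uniformly consistent estimation of $\rho$ over $\mathcal P(d,\theta)$ is possible if and only if $\theta\gg\bar\theta$.
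2. If $d$ is fixed and $n^{-1/(4d)}\ll\theta\ll1$, the optimal error is of order $n^{-1/2}\theta^{-2d}$. If $d$ is fixed and $\theta$ is bounded away from zero, it is $O(n^{-1/2})$.
3. If $d\ge\log n$ and $\log^{-2}n\ll\theta\ll1$, the optimal error is $n^{-\Theta(\sqrt\theta)}$.

Both results are proved in Appendix D.

**Remark 3.5.** The lower bounds hold for every $p$. If $p$ grows, the proof of part (b) applies with $n/p^2$ in place of $n$ in the definitions of $k$ and $\theta_*$, and with $C_1$ free of $p$. Hence the threshold $1/\log^2n$ for unrestricted rank remains sharp for $p\le n^{a}$, for any fixed $a<1/2$.

**Remark 3.6.** Detecting correlation is much easier than measuring it. Take $\tilde Z_1$ to have identity covariance. The mean of $\hat M_1$ vanishes when $\rho=0$ and otherwise has norm at least $\rho^2\min(\theta,1)/3$. Its error is $O_P(n^{-1/2})$. So for $n^{-1/2}\ll\theta\ll\bar\theta$, every fixed nonzero correlation is detected, while its size cannot be estimated.

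## 4 Examples

### 4.1 One Latent Dimension

Let $d=p=1$, and let $\lambda$ be the nonzero eigenvalue of $\tilde\Sigma$. By Equation (1), $\mathbb E\hat S_\ell=\rho^2\lambda^\ell\,\mathbb E\hat S_0$ for $\ell\ge1$. Edges alone reveal only the product $\rho^2\lambda$, and paths of length two are needed to separate the factors.

Consider a balanced two-block model with edge probabilities $1/2\pm\delta$. By Theorem 3.3, the correlation between a covariate and block membership can be estimated once $\delta\gg n^{-3/4}$. Spectral embedding needs $\delta$ of order at least $n^{-1/2}$.

The plug-in method itself fails in this range. With Gaussian edges, a centered scalar latent position and signal-to-noise ratio below one, the leading eigenvector is asymptotically orthogonal to $X$ (Benaych-Georges and Nadakuditi, 2011). The plug-in CCA coefficient then tends to zero even if $Z=X$.

### 4.2 A Chain of Latent Variables

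Fix $1\le k\le K$ and parameters $\omega\le1/100$, $\delta\in(0,1/8]$, $\zeta\in(0,1]$ and $t\in[0,1]$. Put $\tau=\omega/\sqrt n$ and $r=1-\delta$.

At each vertex draw independent variables $e_0,\dots,e_k$. For $a<k$, $e_a$ is a standard normal that is set to zero if its absolute value exceeds $2\sqrt{\log n}$. Call its variance $v_n$, so that $v_n\to1$. The last variable $e_k$ is uniform on $\{\pm\sqrt{v_n}\}$. Set
$$w_0=\sqrt{\zeta\delta}\,e_0,\qquad w_a=e_a\ \ (0<a<k),\qquad w_k=te_k,$$
and let the latent position have coordinates
$$X^{(a)}=\sqrt\tau\,(w_{a-1}-rw_a),\qquad a=1,\dots,k. \tag{5}$$
The first covariate is $e_0$, and any others are independent standard normals. We use two edge models.

- **Gaussian.** $A_{ij}=X_i^\top X_j+\mathcal N(0,1)$. Here $\sigma=1$, and other values follow by rescaling.
- **Binary.** The latent position is $(\sigma/\sqrt2,\ \sqrt{\sigma/8}\,X_i)$, so that $A_{ij}\sim\operatorname{Bern}(\sigma^2/2+\sigma X_i^\top X_j/8)$. The constant coordinate does not add to the rank of the covariance.

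In both cases the latent positions are a linear function of the covariates plus independent noise, up to an intercept. The lower bounds therefore also hold within the linear model of Fuchs-Kreiß and Levin.

The coordinates telescope: $\sum_ar^{a-1}X^{(a)}=\sqrt\tau(w_0-r^kw_k)$. If $t=0$, the first covariate is a linear function of the latent position, so $\rho=1$. If $t>0$, the far end of the chain spoils this identity.

On the other hand, $\Gamma$ is tridiagonal in the basis given by $e_0,\dots,e_k$, and $t$ affects only its last row and column. A path from the covariate needs $2k$ edges to reach the far end and return. This suggests that $t$ is invisible unless $\omega^{2k}$ is about $n^{-1/2}$ or larger. Appendix A proves this for all statistics.

## 5 Discussion and Conclusion

The correlation between covariates and latent network structure can be measured well below the level at which spectral embedding works. Each latent dimension adds two edges to the paths that must be counted, which gives the exponent $1/(4d)$. Paths longer than order $\log n$ bring no further gain in the threshold, which gives the rank-free limit $1/\log^2n$.

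Several questions remain. Our thresholds are sharp up to constant factors, and the constants in Equation (2) are not tuned for practice. The bounds match whenever $\theta_*(\epsilon)\le1/C_1$, which leaves open nearly parametric accuracy when the rank grows. The binary lower bound needs expected degrees of order at least $\log^4n$, although the upper bound does not. Our implementation takes quasi-polynomial time when no bound on the rank is known. Finally, we have not determined the fixed-rank threshold when $p$ grows polynomially.

## Appendix A: Supporting Results for the Chain

All $o(1)$ terms in this appendix are uniform in the parameters of Section 4.2.

**Lemma A.1.** Both versions of the chain belong to $\mathcal P(k,\ \omega\zeta\delta^2/32)$, the binary one provided that $\log^4n\le n\sigma^2\le n$. If $t=0$, then $\rho=1$. If $t>0$, then
$$\frac1{1-\rho^2}=1+\zeta\delta\Big(\sum_{a=1}^{k-1}r^{-2a}+r^{-2k}t^{-2}\Big). \tag{6}$$

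*Proof.* By the truncation, $\|X_i\|^2\le16\tau k\log n\le\log^2n/\sqrt n$. This gives Assumption 1. It also places the binary edge probabilities in $[3\sigma^2/8,5\sigma^2/8]$. Assumption 2 holds because a sum of independent centered variables with kurtosis at most $4$ has kurtosis at most $4$.

For $u\in\mathbb R^k$, put $s_a=u_{a+1}-ru_a$ for $1\le a<k$. Equation (5) gives
$$\operatorname{Var}(u^\top X_1)\ge\tau v_n\big(\zeta\delta u_1^2+\|s\|^2\big).$$
Since $u_a=r^{a-1}u_1+\sum_{b<a}r^{a-1-b}s_b$, Young's convolution inequality gives $\|u\|\le|u_1|/\sqrt\delta+\|s\|/\delta$. Hence $\|u\|^2\le2\delta^{-2}(\delta u_1^2+\|s\|^2)$, and $\lambda_{\min}(\Sigma_X)\ge\tau\zeta\delta^2/4$. The binary version multiplies this by $\sigma/8$. Assumption 3 follows in both cases.

The case $t=0$ was treated in Section 4.2. For $t>0$, the orthogonal complement of $X^{(1)},\dots,X^{(k)}$ in the span of $e_0,\dots,e_k$ is spanned by
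$$(\zeta\delta)^{-1/2}e_0+\sum_{a=1}^{k-1}r^{-a}e_a+r^{-k}t^{-1}e_k .$$
Its squared correlation with $e_0$ is $1-\rho^2$, which gives Equation (6). ∎

In the regime of interest, both models are easily distinguished from pure noise, so comparing each with pure noise would fail. We instead split the edge noise in two and reveal the part of the network that the models share.

For the next lemma, let $e_0,\dots,e_{k-1}$ be *untruncated* normals, and regard each $e_a$ and $w_a$ as a vector in $\mathbb R^n$. Put $E=[e_0,\dots,e_{k-1}]$. When $t=0$, the matrix $XX^\top$ equals $P=\tau EJE^\top$, where $J$ is tridiagonal and positive semidefinite with absolute row sums at most $4$.

Let $W$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Its off-diagonal entries have variance $1/2$. Define
$$Y=P+W,\qquad \Omega=\{\|Y\|\le3\sqrt n\},\qquad w=w_{k-1}.$$
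Let $\mathcal G$ be the $\sigma$-field generated by $(Y,e_0)$, and let a bar denote conditional expectation given $\mathcal G$.

**Lemma A.2.** We have $\mathbb P(\Omega)=1-o(1)$. On $\Omega$,
$$\mathbb E\big[e^{\langle u,w-\bar w\rangle}\mid\mathcal G\big]\le e^{\|u\|^2}\quad\text{for all }u\in\mathbb R^n. \tag{7}$$
Moreover,
$$\mathbb E\big[\|\bar w\|1_\Omega\big]\le(100\omega)^{k-1}\sqrt n+k^{3/2}. \tag{8}$$

*Proof.* Let $R=E^\top E-nI$, so that $\mathbb E\|R\|_F^2=nk(k+1)$. With probability $1-o(1)$, we have $\|W\|\le2\sqrt n$ and $\|P\|\le4\tau(n+\|R\|)\le\sqrt n$. This proves the first claim. If $k=1$, then $w$ is $\mathcal G$-measurable and the other claims are immediate. Assume $k\ge2$.

The conditional density of $(e_1,\dots,e_{k-1})$ is proportional to $e^{-\Phi}$, where
$$\Phi=\tfrac12\sum_{a\ge1}\|e_a\|^2-\tau\operatorname{tr}(E^\top YEJ)+\tfrac12\|P\|_F^2 .$$
The last term is convex, being a multiple of the fourth power of the Schatten 4-norm of $EJ^{1/2}$. On $\Omega$, the Hessian of the middle term has norm at most $8\tau\|Y\|\le24\omega<1/2$. Thus $\nabla^2\Phi\succeq I/2$.

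By the inequality of Brascamp and Lieb (1976), a density with this property has covariance at most $2I$. The same is true of each of its exponential tilts. Integrating the second derivative of the log moment generating function gives Equation (7).

For $a\ge1$, the gradient of $\Phi$ in $e_a$ is $e_a-2\tau(Y-P)EJ_{\cdot a}$, and its conditional mean is zero. Therefore
$$\bar e_a=2\tau Y\sum_bJ_{ba}\bar e_b-2\omega^2\sum_b(J^2)_{ba}\bar e_b-2\tau^2\,\mathbb E[EJRJ_{\cdot a}\mid\mathcal G].$$
The expected norm of the last term is at most $32\tau^2\,\mathbb E\|E\|_F\|R\|_F\le46\omega^2k^{3/2}$. Setting $u_a=\mathbb E[\|\bar e_a\|1_\Omega]$, we obtain
$$u_a\le24\omega\max_{|b-a|\le1}u_b+32\omega^2\max_{|b-a|\le2}u_b+\tfrac12k^{3/2}\qquad(a\ge1).$$
Let $u_a^*=(100\omega)^a\sqrt n+k^{3/2}$ and $M=\max_au_a/u_a^*$. Since $u_b^*\le(100\omega)^{-|b-a|}u_a^*$, the display gives $u_a/u_a^*\le M/4+1/2$ for $a\ge1$. Also $u_0\le\sqrt n\le u_0^*$. Hence $M\le1$, which proves Equation (8). ∎

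**Lemma A.3.** Let $\mathbb P_t^{G}$ be the law of $(A,Z)$ in the Gaussian chain. If $\omega$ is below an absolute constant, then
$$\mathrm{TV}(\mathbb P_0^G,\mathbb P_t^G)\le C\sqrt\omega+C\,t\,n^{1/4}(100\omega)^k+o(1).$$

*Proof.* Removing the truncation changes each law by at most $2k/n$ in total variation, so we work in the setting of Lemma A.2. The additional covariates are independent of everything else and can be ignored.

Write $e_k=\sqrt{v_n}\,g$, where $g$ is a vector of independent signs, and put $s=rt\sqrt{v_n}\le t$. Then $XX^\top=P+\Delta$, where
$$\Delta=\tau\big(s^2gg^\top-s\,wg^\top-s\,gw^\top\big).$$
With $W'$ an independent copy of $W$, we may take $A=Y+Y'$, where $Y'=\Delta+W'$. The law of $(Y,e_0)$ does not depend on $t$. It therefore suffices to bound the expected total variation distance between the conditional law of $Y'$ given $\mathcal G$ and the law of $W'$.

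Work conditionally on $\mathcal G$, on the event $\Omega\cap\{\|\bar w\|^2\le2n\}$. This event has probability $1-o(1)$, since Jensen's inequality gives $\mathbb E(\|\bar w\|^2/n-1)_+\le\mathbb E(\|w\|^2/n-1)_+=o(1)$.

The $\chi^2$ divergence of the Gaussian mixture from $W'$ satisfies $1+\chi^2=\mathbb E\,e^{\langle\Delta,\Delta'\rangle}$, where $\Delta'$ is built from a conditionally independent copy $(w',g')$. Put $\xi=\langle g,g'\rangle$ and $\beta=\tau^2s^2\le t^2\omega^2/n$. Expanding,
$$\begin{aligned}\langle\Delta,\Delta'\rangle&=\beta\big[s^2\xi^2-2s\xi(\langle g,w'\rangle+\langle w,g'\rangle)+2\langle g,w'\rangle\langle w,g'\rangle+2\xi\langle w,w'\rangle\big]\\&\le\beta\big[3\xi^2+2\langle g,w'\rangle^2+2\langle w,g'\rangle^2+2\xi\langle w,w'\rangle\big].\end{aligned}$$
By Hölder's inequality,
$$(1+\chi^2)^4\le\mathbb Ee^{12\beta\xi^2}\,\big(\mathbb Ee^{8\beta\langle g,w'\rangle^2}\big)^2\,\mathbb Ee^{8\beta\xi\langle w,w'\rangle}. \tag{9}$$

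A centered sub-Gaussian variable $V$ with variance proxy $\nu$ obeys $\mathbb Ee^{aV^2}\le e^{2a\nu}$ when $0\le a\nu\le1/4$. The variable $\xi$ has proxy $n$. By Equation (7), $\langle g,w'\rangle$ has proxy $2n+\|\bar w\|^2\le4n$. Hence all factors in Equation (9) but the last are at most $e^{C\omega^2}$.

For the last factor, let $|u|\le1/4$ and $G\sim\mathcal N(0,I_n)$. Applying Equation (7) first to $w'$ and then to $w$,
$$\begin{aligned}\mathbb Ee^{u\langle w,w'\rangle}&\le\mathbb Ee^{u\langle w,\bar w\rangle+u^2\|w\|^2}=\mathbb Ee^{u\langle w,\bar w+\sqrt2G\rangle}\\&\le\mathbb Ee^{u\langle\bar w,\bar w+\sqrt2G\rangle+u^2\|\bar w+\sqrt2G\|^2}\le e^{u\|\bar w\|^2+Cnu^2}.\end{aligned}$$
The variable $\xi$ is independent of $(w,w')$, and $|8\beta\xi|\le8\omega^2$. So we may take $u=8\beta\xi$. Averaging over $\xi$ with the Cauchy–Schwarz inequality bounds the last factor by $\exp(Cn\beta^2\|\bar w\|^4+C\omega^4)$. Altogether,
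$$\log(1+\chi^2)\le C\big(\omega^2+t^4\omega^4\|\bar w\|^4/n\big).$$

By Pinsker's inequality, $\mathrm{TV}^4\le\mathrm{TV}^2\le\log(1+\chi^2)$. The conditional distance is thus at most $C(\sqrt\omega+t\omega n^{-1/4}\|\bar w\|)$. Taking expectations and using Equation (8) completes the proof. ∎

**Lemma A.4.** Let $\mathbb P_t^{B}$ be the law of $(A,Z)$ in the binary chain. Then
$$\mathrm{TV}(\mathbb P_0^B,\mathbb P_t^B)^2\le2\,\mathrm{TV}(\mathbb P_0^G,\mathbb P_t^G).$$

*Proof.* Both versions pass each inner product $x=X_i^\top X_j$ from Equation (5) through an independent channel, and $|x|\le\sigma\le1$. Consider one edge and two input laws whose means differ by $D$.

The Gaussian outputs have variance proxy $2$. The Donsker–Varadhan formula shows that their KL divergence is at least $\sup_u(uD-u^2)=D^2/4$. The KL divergence of the binary outputs is at most their $\chi^2$ divergence, which is at most $(\sigma D/8)^2/(9\sigma^2/64)=D^2/9$.

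Now take any two joint laws of $Z$ and all the inputs, and replace Gaussian edges by binary edges one at a time. At each step, apply the chain rule, conditioning on $Z$ and all other edges. By the one-edge comparison, the KL divergence does not increase. Writing $\mathbb Q=(\mathbb P_0+\mathbb P_t)/2$ for either edge type, we conclude that
$$\tfrac12\mathrm{TV}(\mathbb P_0^B,\mathbb P_t^B)^2\le\mathrm{KL}(\mathbb P_0^B\|\mathbb Q^B)\le\mathrm{KL}(\mathbb P_0^G\|\mathbb Q^G)\le\chi^2(\mathbb P_0^G\|\mathbb Q^G)\le\mathrm{TV}(\mathbb P_0^G,\mathbb P_t^G).\qquad∎$$

## Appendix B: Proofs for Section 3.1

In both proofs, $k=\min(d,K)$ and we compare the chain at $t=0$ with the chain at a positive $t$. We use the bound $r^{-2k}\le e^{4k\delta}$.

*Proof of Theorem 3.1.* Let $L=\log(1/\epsilon)$. For a small absolute constant $c_1$, choose
$$\zeta=1,\qquad\delta=\tfrac18\min(1,L/k),\qquad t^2=6\epsilon r^{-2k},\qquad\omega=c_1(n\epsilon^2)^{-1/(4k)}.$$
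Since $r^{-2k}\le e^{\min(k,L)/2}$, we have $t^2\le6\sqrt\epsilon\le1$ and $t^2\le6\epsilon e^{k/2}$. By Lemma A.1, both models lie in $\mathcal P(d,\ c_1\theta_*(\epsilon)/2048)$.

Because $\sum_{a=1}^kr^{-2a}\le r^{-2k}/\delta$, Equation (6) gives $1/(1-\rho^2)\le1+1/(6\epsilon)$. The two values of $\rho^2$ therefore differ by at least $3\epsilon$.

On the other hand, $\omega\le c_1$ and $tn^{1/4}(100\omega)^k\le\sqrt6\,(130c_1)^k$. For $c_1$ small enough, Lemmas A.3 and A.4 bound the total variation distance by $0.1$ for both edge types. No value is within $\epsilon$ of both targets, so the two error probabilities of any estimator sum to at least $0.9$. ∎

*Proof of Theorem 3.2.* Choose
$$\zeta=(2048\,\theta/\bar\theta)^{1/2},\qquad\delta=1/(8k),\qquad t=1,\qquad\omega=\zeta n^{-1/(4k)}.$$
Then $\zeta\to0$, and both models lie in $\mathcal P(d,\theta)$ by Lemma A.1. At $t=1$, Equation (6) gives $\rho^2\le\zeta\delta ke^{1/2}\le\zeta$. The bound in Lemma A.3 is at most $C\sqrt\zeta+C(100\zeta)^k+o(1)$, which tends to zero. Lemma A.4 covers binary edges. ∎

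## Appendix C: Supporting Results for Path Moments

We work under Assumptions 1 and 2. After pairing, $\|\tilde X_i\|\le1$, so the spectrum of $\Gamma$ lies in $[0,1]$. The noise $N_{ij}=\tilde A_{ij}-\tilde X_i^\top\tilde X_j$ has conditional variance at most $1$.

Pairing replaces the kurtosis bound by $(\kappa+3)/2\le\kappa$. Treating real and imaginary parts separately, it follows that
$$\mathbb E|U|^2|V|^2\le\kappa\|U\|_2^2\|V\|_2^2 \tag{10}$$
for all $U,V$ in the complexification of $\mathcal H$. We write $U(i)$ for the value of $U$ at vertex $i$. In the next two lemmas, $U=u^\top\tilde Z_1$ and $V=v^\top\tilde Z_1$ have unit variance.

**Lemma C.1.** Let $f(x)=(1-hx)^{m'}$ with $0<h\le1/4$ and $0\le m'<n'$. If $T=hm'\le n'/(32e^3)$, then
$$\operatorname{Var}\big(u^\top\hat S(f)v\big)\le\frac{C\kappa}n\,e^{CT/\sqrt n}.$$

*Proof.* The case $m'=0$ follows from Equation (10), so assume $T>0$.

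*Decomposition.* We use the Hoeffding decomposition for graph statistics (Janson and Nowicki, 1991). Represent the data as a function of independent vertex variables and edge variables. Let $\mathbb E_{-i}$ integrate out vertex $i$ and its incident edges. The operators
$$\Pi_S=\prod_{i\in S}(1-\mathbb E_{-i})\prod_{i\notin S}\mathbb E_{-i}$$
are mutually orthogonal projections that sum to the identity. The projection $\Pi_S$ annihilates the term of any path that misses a vertex of $S$.

Fix $S$ with $|S|=j\ge1$. A path that contains $S$ visits it in some order $\pi=(i_1,\dots,i_j)$. These visits cut the path into segments of lengths $a_0,a_j\ge0$ and $a_1,\dots,a_{j-1}\ge1$. Integrating out the vertices outside $S$ leaves
$$(\Gamma^{a_0}U)(i_1)\,\prod_{b=1}^{j-1}\Big(\tilde X_{i_b}^\top\tilde\Sigma^{a_b-1}\tilde X_{i_{b+1}}+1\{a_b=1\}N_{i_bi_{b+1}}\Big)\,(\Gamma^{a_j}V)(i_j).$$
Let $G_\pi(x^\ell)$ be the sum of these terms over $a_0+\dots+a_j=\ell$, and extend $G_\pi$ linearly to polynomials. The other vertices can be chosen in $(n'-j)_{\ell+1-j}=(n')_{\ell+1}/(n')_j$ ways. Hence
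$$\Pi_S\,u^\top\hat S(f)v=\frac1{(n')_j}\,\Pi_S\sum_\pi G_\pi(f). \tag{11}$$

*A product formula.* For complex $z\notin[0,1]$, put $U_z=(I-\Gamma/z)^{-1}U$, define $V_z$ likewise, and let
$$Q_z(i,i')=\tilde X_i^\top(I-\tilde\Sigma/z)^{-1}\tilde X_{i'},\qquad F_\pi(z)=U_z(i_1)V_z(i_j)\prod_{b=1}^{j-1}\big(Q_z(i_b,i_{b+1})+N_{i_bi_{b+1}}\big).$$
Summing geometric series gives $\sum_\ell z^{-\ell}G_\pi(x^\ell)=z^{1-j}F_\pi(z)$ for $|z|>1$. By Cauchy's formula,
$$G_\pi(f)=\frac1{2\pi\mathrm i}\oint f(z)z^{-j}F_\pi(z)\,dz \tag{12}$$
on any contour surrounding $[0,1]$. We use the boundary of
$$\{|z|\le j/T\}\ \cup\ \{|z|\le2,\ |\arg z|\le\pi/6\}.$$
On this contour, $|z|\ge j/T$ and $|z-x|\ge\frac12\max(|z|,x)$ for all $x\in[0,1]$. Consequently,
$$\|U_z\|_2,\ \|V_z\|_2,\ |Q_z|\le2,\qquad \mathbb E\big[|Q_z(i,i')|^2\mid\tilde X_i\big]\le\max_{x\in[0,1]}\frac{x|z|^2}{|z-x|^2}\le4|z|.$$
We also have $|f(z)|\le e^j$ on the disc and $|f(z)|\le e^{-T|z|/2}$ on the sector. Therefore $\oint|f(z)|\,|dz|/|z|\le Ce^j$.

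*Pairs of orderings.* Suppose that the paths $\pi$ and $\pi'$ on $S$ share all but $s$ of their $j-1$ edges. Condition on the vertex variables. In $\mathbb EF_\pi\overline{F_{\pi'}}$, each shared edge contributes at most $5$, and each unshared edge contributes its mean $Q_z$ or the conjugate.

By the Cauchy–Schwarz inequality, it remains to bound, for each path separately, the expectation of $|U_z(i_1)V_z(i_j)|^2$ times the product of $|Q_z|^2$ over its unshared edges. Integrate in the order $i_j,i_{j-1},\dots,i_1$, using Equation (10) at the first step. This gives
$$\big|\mathbb EF_\pi\overline{F_{\pi'}}\big|\le16\kappa\,5^{j-1-s}(4|z|)^s.$$
Given $\pi$, we obtain $\pi'$ by deleting $s$ edges and then ordering and orienting the $s+1$ pieces. There are at most $\binom{j-1}s(s+1)!\,2^{s+1}\le2\binom{j-1}s(2j)^s$ choices. Summing over $s$ and $\pi$,
$$\Big\|\sum_\pi F_\pi(z)\Big\|_2^2\le32\kappa\,j!\,(5+8j|z|)^{j-1}.$$

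*Summation.* Apply Minkowski's inequality to Equation (12) and use $|z|\ge j/T$. We get
$$\Big\|\sum_\pi G_\pi(f)\Big\|_2^2\le C\kappa\,e^{2j}j!\,\big(5T^2/j^2+8T\big)^{j-1}.$$
Sum the squared norms in Equation (11) over nonempty $S$, using $(n')_j\ge(n'/e)^j$. The variance is at most
$$\frac{C\kappa}{n'}\sum_{j\ge1}\Big[\Big(\frac{10e^3T^2}{n'j^2}\Big)^{j-1}+\Big(\frac{16e^3T}{n'}\Big)^{j-1}\Big].$$
The second series is at most $2$. The first is at most $e^{CT/\sqrt n}$, because $\sum_j(b/j)^{2(j-1)}\le e^{2b}$ for $b\ge0$. ∎

Take $\tilde Z_1$ to have identity covariance, and put $M_j=\mathbb E\hat M_j$. Expand $y^j=\sum_i\binom ji(-1)^i(1-hx)^{mi}$ and apply Lemma C.1 to each matrix entry, with $T=i\sqrt n$. Its hypotheses hold for all $i\le2K$. We find absolute constants $C_0$ and $B\ge2$ such that
$$\mathbb E\|\hat M_j-M_j\|\le\frac{C_0\,p\sqrt\kappa}{4\sqrt n}\Big(\frac B2\Big)^j,\qquad0\le j\le2K. \tag{13}$$

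The next lemma is needed only for Remark 2.1.

**Lemma C.2.** Order the vertices uniformly at random, and define $R_i=V(i)-h\sum_{j<i}\tilde A_{ij}R_j$. For $i=m'+1$, the average of $U(i)R_i$ over orderings is $u^\top\hat S\big((1-hx)^{m'}\big)v$, and $\mathbb E\,U(i)^2R_i^2\le\kappa e^{2h^2m'}$.

*Proof.* Unrolling the recursion produces $\binom{m'}\ell$ increasing paths of length $\ell$, each with coefficient $(-h)^\ell$. This proves the first claim.

Write $V=\beta^\top\tilde X_1+V^\perp$ with $V^\perp$ uncorrelated with $\tilde X_1$, and let $\beta_i=\beta-h\sum_{j<i}\tilde X_jR_j$. Then
$$R_i=V^\perp(i)+\tilde X_i^\top\beta_i-h\sum_{j<i}N_{ij}R_j .$$
Put $s_i=\|V^\perp\|_2^2+\mathbb E\beta_i^\top\tilde\Sigma\beta_i+h^2\sum_{j<i}\mathbb ER_j^2$. Conditioning on the earlier vertices and the edges among them gives $\mathbb ER_i^2\le s_i$ and $\mathbb EU(i)^2R_i^2\le\kappa s_i$.

The conditional mean of $\tilde X_iR_i$ is $\tilde\Sigma\beta_i$. Hence $\mathbb E\beta_{i+1}^\top\tilde\Sigma\beta_{i+1}\le\mathbb E\beta_i^\top\tilde\Sigma\beta_i+h^2\mathbb ER_i^2$. Thus $s_1=1$ and $s_{i+1}\le(1+2h^2)s_i$. ∎

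For $m'\le2Km$, we have $h^2m'\le32K^2$. Averaging over $\lceil ne^{64K^2}\rceil$ orderings therefore adds at most $\kappa/n$ to the variance in Lemma C.1.

The last lemma supplies the factor $k^{-2}$ in the threshold. It finds a polynomial that is small on the atoms of a measure and whose roots grow at least quadratically.

**Lemma C.3.** Let $\mu$ be a measure of mass at most $1$, supported on at most $d$ points of $[y_0,1]$, where $y_0>0$. Let $\epsilon\le1/36$ and $L=\log(1/\epsilon)$. There is a polynomial $q(y)=\prod_{j=1}^\ell(1-y/y_j)$ with $0\le\ell\le d$ such that
$$\int q^2\,d\mu\le\epsilon/4\qquad\text{and}\qquad y_0\max(1,j/L)^2\le y_j\le1\ \text{ for all }j.$$

*Proof.* Let $\Lambda_\ell$ be the minimum of $\int q^2d\mu$ over polynomials of degree at most $\ell$ with $q(0)=1$. Take the smallest $\ell$ with $\Lambda_\ell\le\epsilon/4$. It is at most the number of atoms. If $\ell=0$, take $q=1$. Otherwise, the normal equations show that the minimizer $q$ is the degree-$\ell$ orthogonal polynomial of the measure $y\,d\mu$.

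We use standard facts about Gauss quadrature (Szegő, 1975). Let $\nu$ be a positive measure with at least $\ell$ atoms. The ordered zeros of its degree-$\ell$ orthogonal polynomial are the min–max values of $\int y\psi^2d\nu/\int\psi^2d\nu$ over polynomials $\psi$ of degree less than $\ell$. They are the nodes of a quadrature rule with positive weights that is exact up to degree $2\ell-1$.

Let $y_1<\dots<y_\ell$ be the zeros of $q$, and let $x_1<\dots<x_\ell$ be the nodes for $\mu$. All lie in $[y_0,1]$. By the Cauchy–Schwarz inequality,
$$\frac{\int y^2\psi^2d\mu}{\int y\psi^2d\mu}\ge\frac{\int y\psi^2d\mu}{\int\psi^2d\mu},$$
so $y_j\ge x_j$ for every $j$.

Fix $j\ge2$. The Chebyshev polynomial of degree $j-1$ for $[y_0,x_j]$, scaled to equal $1$ at zero, is bounded on that interval by $2\exp(-2(j-1)\sqrt{y_0/x_j})$. Multiply it by $\prod_{i>j}(1-y/x_i)$. The product has degree $\ell-1$ and equals $1$ at zero. It obeys the same bound at $x_1,\dots,x_j$ and vanishes at the other nodes. By quadrature and the minimality of $\ell$,
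$$\epsilon/4<\Lambda_{\ell-1}\le4\exp\big(-4(j-1)\sqrt{y_0/x_j}\big).$$
Since $\log(16/\epsilon)\le2L$, this gives $x_j\ge4y_0(j-1)^2/L^2\ge y_0j^2/L^2$. The case $j=1$ is immediate because $L\ge1$. ∎

## Appendix D: Proofs for Section 3.2

*Proof of Theorem 3.3.* Equation (3) is invariant under invertible linear maps of the covariates, so we may assume that $\tilde Z_1$ has identity covariance. Let $H=\mathbb E\hat H$. Summing Equation (13) over blocks gives $\mathbb E\|\hat H-H\|\le\alpha\gamma$. With probability at least $1-\alpha$, therefore, $\|\hat H-H\|\le\gamma$, and in particular $\|\hat M_0-I\|\le\gamma$. We work on this event.

*Part (a).* By Equation (1),
$$w^\top Hw=\Big\|\sum_{a=0}^KB^{-a}y(\Gamma)^a\,w_a^\top\tilde Z_1\Big\|_2^2 .$$
Since $y(0)=0$, the terms with $a\ge1$ lie in the range of $\Gamma$. Projecting onto its orthogonal complement gives $w^\top Hw\ge(1-\rho^2)\|w_0\|^2$. The constraint in Equation (3) gives $\|w_0\|^2\ge1-\gamma\|w\|^2$. The objective is thus at least
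$$1-\rho^2-2\gamma\|w\|^2+3\gamma(1-\gamma)\|w\|^2\ge1-\rho^2 .$$

*Part (b).* Let $v$ be a leading canonical direction of the covariates, scaled so that $v^\top\hat M_0v=1$. Then $\|v\|^2\le1+3\gamma/2$. Let $\mu$ be the spectral measure of $y(\Gamma)$ at the unit vector $v^\top\tilde Z_1/\|v\|$, with its atom at zero removed. The removed atom has mass $1-\rho^2$.

By Assumption 3, $\mu$ has at most $d$ atoms. They lie in $[y_0,1]$ with $y_0=\min(\theta,1)/3$, because $y(x)\ge1-e^{-x\sqrt n}$ and the nonzero eigenvalues of $\Gamma$ are at least $\theta/(2\sqrt n)$.

For a polynomial $q(y)=\sum_aq_ay^a$ of degree at most $K$ with $q_0=1$, insert $w_a=B^aq_av$ into Equation (3). Then $w^\top Hw=\|v\|^2(1-\rho^2+\int q^2d\mu)$, and we obtain
$$\rho^2-\hat\rho^2\le2\int q^2d\mu+6\gamma\sum_aB^{2a}q_a^2 . \tag{14}$$
Take $q$ from Lemma C.3, so that the first term is at most $\epsilon/2$. The sum is at most $D^2$, where $D=\prod_{j\le\ell}(1+B/y_j)$. It remains to bound $D$ and to check that $\ell\le K$.

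Define $\phi(x)=\min(1,L/x)^2(n\epsilon^2)^{-1/(4x)}$, so that $\theta_*(\epsilon)=\phi(k)$. We claim that
$$\phi(x)\le400\,\theta_*(\epsilon)\qquad\text{for }1\le x\le d. \tag{15}$$
If $x>k$, then $k=K$ and $\phi(x)\le\min(1,L/K)^2\le e^{1/4}\phi(K)$.

For $x\le k$, note that $\phi$ is nondecreasing up to $x_0=\max\{L,\log(n\epsilon^2)/8\}$, and that $x^2\phi(x)$ is nondecreasing everywhere. Since $2L+\log(n\epsilon^2)=\log n$, we have $x_0\ge K/20$. Hence $\phi(x)\le\max(1,k/x_0)^2\phi(k)\le400\phi(k)$, proving the claim.

Suppose now that $\min(\theta,1)\ge C_1\theta_*(\epsilon)$, with $C_1$ large. If $\ell\ge1$, then Lemma C.3, the bound $\ell!\ge(\ell/e)^\ell$ and Equation (15) give
$$D\le\prod_{j=1}^\ell\frac{2B}{y_j}\le\Big(\frac{2e^2B\,\phi(\ell)}{y_0}\Big)^{\ell}(n\epsilon^2)^{1/4}\le\frac C{C_1}(n\epsilon^2)^{1/4}.$$
If $\ell=0$, the same final bound holds, because $D=1=\phi(1)(n\epsilon^2)^{1/4}$ and $\phi(1)\le400/C_1$.

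In particular, $3^\ell\le D\le n^{1/4}$, so $\ell\le K$. The second term of Equation (14) is at most $6\gamma\sqrt n\,(C/C_1)^2\epsilon$. Since $\gamma\sqrt n=C_0p\sqrt\kappa/\alpha$, this is at most $\epsilon/2$ for a suitable $C_1=C_1(p,\kappa,\alpha)$. ∎

*Proof of Corollary 3.4.* With $L=\log(1/\epsilon)$, we have $\theta_*(\epsilon)/\bar\theta=\min(k,L)^2e^{L/(2k)}$. This ratio lies between $L^2/8$ and $L^2\epsilon^{-1/2}$. Also $\bar\theta\le32/\log^2n$.

If $\theta\gg\bar\theta$, Theorem 3.3(b) eventually applies for each fixed $\epsilon$ and $\alpha$. Letting both decrease slowly gives uniform consistency. If $\theta/\bar\theta$ is bounded along a subsequence, Theorem 3.1 applies along it for a small fixed $\epsilon$. This proves part 1.

For fixed $d$, we have $\theta_*(\epsilon)\asymp(n\epsilon^2)^{-1/(4d)}$. For $d\ge\log n$, we have $\theta_*(\epsilon)\asymp(L/\log n)^2$. Solving for $\epsilon$ in Theorems 3.1 and 3.3 gives parts 2 and 3. ∎
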